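# High Minima of Fractional Gaussian Noise Near Integer Multiples of the Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we ask whether the large deviation rate for a high minimum of fractional Gaussian noise on $[a,b]$ detects that $b-a$ is a multiple of the lag $h$. For $H<1/2$ we prove that the rate is real analytic in $b-a$ except at the lengths $nh$. There it has a power singularity of order $2H_n$, where $\cos\pi H_n=\cos(\pi H)/(n+1)$, and we compute the ratio of the amplitudes on the two sides. At the same lengths, the optimal measure changes its endpoint exponent. For $H>1/2$ the rate is continuously differentiable. The variance of the best linear unbiased estimator of the mean has the singularities of order $2H_n$ for every $H\in(0,1)$.

## 1. Introduction

Let $B_H$ be a fractional Brownian motion, and let $X(t)=B_H(t+h)-B_H(t)$ be fractional Gaussian noise with lag $h$ and covariance function $R$. Adler, Moldavskaya and Samorodnitsky [1] proved that
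$$\lim_{u\to\infty}\frac1{u^2}\log \mathbb P\Big(\min_{[a,b]}X>u\Big)=-\frac1{2\sigma_*^2(a,b)},$$
where $\sigma_*^2(a,b)$ is the minimum of the energy
$$I(\mu)=\iint R(x-y)\,\mu(dx)\mu(dy)$$
over probability measures on $[a,b]$. Their theorem covers general continuous Gaussian processes, and finer asymptotics were obtained in [4, 14, 5]. Hashorva and Novikov [7] showed that a unique optimal measure is the limit law of the location of the minimum. They also gave this measure explicitly for $B_H$ itself.

For the noise $X$, the closest work is that of Selk [12]. Under hypotheses that he checks numerically for $H\ge1/2$, he finds an optimal measure with two atoms when $b-a\le h$ and with three atoms when $b-a=2h$. He then lists the other multiples of $h$ and the remaining lengths as two separate problems. This suggests the question studied here: *are the multiples of the lag distinguished by the rate itself, and if so, how?*

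By stationarity and scaling, $\sigma_*^2(a,b)=h^{2H}S((b-a)/h)$, where $S(T)$ is the minimal energy on $[0,T]$ for $h=1$. We take $h=1$ from now on. Let $V(T)\le S(T)$ be the infimum of $I(\mu)$ over finite *signed* measures of mass one on $[0,T]$. This is the variance of the best linear unbiased estimator of a constant mean observed in the noise $X$. See [11] for minimum energy problems with signed measures and [6] for the large sample theory of such estimators.

For $n\in\mathbb N=\{1,2,\dots\}$, define $H_n\in(0,1)$ and $q_n$ by
$$\cos\pi H_n=\frac{\cos\pi H}{n+1},\qquad q_n=\frac{(n+1)\sin\pi H_n-\sin\pi H}{(n+1)\sin\pi H_n+\sin\pi H}.\tag{1}$$
If $H\ne1/2$, then $H_n$ lies strictly between $H$ and $1/2$.

We prove four things. First, $V$ is real analytic off the integers for every $H$, and $S=V$ when $H\le1/2$. Second, for $H<1/2$ the optimal measure gives $[0,x]$ a mass of order $x^{1/2-H}$ if $T\notin\mathbb N$, but of the larger order $x^{H_n-H}$ if $T=n$. Third, for every $H$ and $n$ there is $C_n>0$ such that, as $\delta\downarrow0$,
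$$V(n-\delta)-V(n)\sim C_n\delta^{2H_n},\qquad V(n)-V(n+\delta)\sim q_nC_n\delta^{2H_n}.$$
This is the main result. In particular, for $H<1/2$ the large deviation rate has a vertical tangent at every multiple of the lag, with a different exponent at each one. Fourth, for $H>1/2$ the function $S$ is $C^1$ with negative derivative.

To our knowledge these singularities have not been observed before. We express $C_n$ through one coefficient of the minimizer at $T=n$, but we do not obtain that minimizer in closed form.

Some ingredients are classical. Lemma 2.4 is a maximum principle of Frostman type. A Mellin expansion followed by a rescaled model problem is the usual approach to singularly perturbed elliptic problems [10]. Our solution of the model problem was suggested by Mehler's diagonalization of the kernel $1/(x+y)$ on $(1,\infty)$. An exponent of the form (1) also occurs for the ricocheted stable processes of Budd [3] and Kyprianou, Pardo and Vidmar [8]; see Remark 2.8.

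## 2. Results

We write $\Gamma$ for Euler's function, $\hat g(\xi)=\int e^{-i\xi x}g(x)\,dx$, and $\check g(x)=g(-x)$. With $\kappa=\Gamma(1+2H)\sin\pi H$, we have
$$R(t)=\tfrac12\big(|t+1|^{2H}-2|t|^{2H}+|t-1|^{2H}\big),\qquad \hat R(\xi)=\kappa\,|1-e^{-i\xi}|^2|\xi|^{-1-2H}.\tag{2}$$
Since $\hat R>0$ almost everywhere, $S(T)>0$ and the optimal probability measure $\mu_T$ on $[0,T]$ is unique. It satisfies the following criterion.

**Theorem 2.1** ([1, Theorem 4.3], [7, Theorem 3.1]). *A probability measure $\mu$ on $[0,T]$ is optimal if and only if $R*\mu\ge I(\mu)$ on $[0,T]$. In that case equality holds on the support of $\mu$.*

**Remark 2.2.** By [7, Theorem 2.3], the law of the location of the minimum of $X$ on $[0,T]$, given that the minimum exceeds $u$, converges weakly to $\mu_T$ as $u\to\infty$.

The four subsections below prove the four statements of the introduction in order.

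### 2.1. Lengths That Are Not Multiples of the Lag

Put $s=1/2-H$. For $|\sigma|<1/2$, let $\mathcal H^\sigma$ be the real homogeneous Sobolev space with norm
$$\|g\|_\sigma^2=\frac1{2\pi}\int|\xi|^{2\sigma}|\hat g(\xi)|^2\,d\xi .$$
Its dual under the usual pairing $\langle\cdot,\cdot\rangle$ is $\mathcal H^{-\sigma}$. We write $\mathcal E(\cdot,\cdot)$ for the inner product of $\mathcal H^s$, and $\mathcal E(g)=\|g\|_s^2$.

Let $D_\pm$ be the Fourier multipliers $(\pm i\xi)^s$. The maps $D_+:\mathcal H^s\to L^2$ and $D_-:L^2\to\mathcal H^{-s}$ are unitary and are transposes of each other. The operator $\Lambda=D_-D_+$ has symbol $|\xi|^{2s}$, and $\mathcal E(g,\varphi)=\langle\Lambda g,\varphi\rangle$.

Let $j_a=x_+^{a-1}/\Gamma(a)$, continued analytically as a distribution for $a\le0$. Then $j_a*j_{a'}=j_{a+a'}$, and $\hat j_a(\xi)=(i\xi)^{-a}$ for $\xi\neq0$. On compactly supported elements, $D_+^{-1}$ is convolution with $j_s$ and $D_-$ is convolution with $\check j_{-s}$.

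We use three standard facts. For the Sobolev spaces, see [2, Section 1.3] and [9, Chapter 1, Section 11].

- **(F1)** Multiplication by a function in $C_c^\infty$ is bounded on $\mathcal H^\sigma$. So is multiplication by the indicator of an open interval $\mathcal I$, uniformly in $\mathcal I$. The space $C_c^\infty(\mathcal I)$ is dense among the elements supported in $\overline{\mathcal I}$, and $1_{\mathcal I}g$ depends only on the restriction of $g$ to $\mathcal I$.
- **(F2)** $D_+$ and its inverse preserve vanishing on a half-line $(-\infty,c)$. Likewise, $D_-$ and its inverse preserve vanishing on $(c,\infty)$.
- **(F3)** $D_\pm$, $\Lambda$ and their inverses preserve smoothness near a point, since their kernels are smooth off the origin.

Let $\Pi g=\sum_{k\in\mathbb Z}g(\cdot+k)$. Denote by $\mathcal C_T$ the closed affine space of $g\in\mathcal H^s$ that are supported in $[0,T+1]$ and satisfy $\Pi g=1$. Define $\mathcal C_T^0$ in the same way with $\Pi g=0$.

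**Lemma 2.3.** *For $H\in(0,1)$ and $T>0$, we have $V(T)=\kappa\min_{\mathcal C_T}\mathcal E$. The minimizer $g_T$ is unique and symmetric about $(T+1)/2$. An element $g\in\mathcal H^s$ is orthogonal to $\mathcal C_T^0$ if and only if*
$$\Lambda g=\Lambda g(\cdot+1)\quad\text{on }(0,T).\tag{3}$$
*In particular, $g_T$ satisfies (3).*

*Proof.* The space $\mathcal C^0_T$ consists of the differences $\psi-\psi(\cdot-1)$ with $\psi\in\mathcal H^s$ supported in $[0,T]$. Indeed, given $\varphi\in\mathcal C_T^0$, take $\psi=\sum_{k\ge0}\varphi(\cdot-k)$. This vanishes on $(-\infty,0)$ and equals $\Pi\varphi=0$ on $(T,\infty)$. It lies in $\mathcal H^s$ because the sum is locally finite. By (F1), the differences with $\psi\in C_c^\infty(0,T)$ are dense in $\mathcal C_T^0$, which proves the criterion (3).

If $\mu$ is a signed measure of mass one on $[0,T]$, then $g=\mu*1_{[0,1]}$ lies in $\mathcal C_T$, and $I(\mu)=\kappa\mathcal E(g)$ by (2). The measures $\delta_0+\psi'\,dx$ with $\psi\in C_c^\infty(0,T)$ produce a dense subset of $\mathcal C_T$. This proves the formula for $V$. Uniqueness follows from strict convexity, and symmetry from uniqueness. ∎

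For $H\le1/2$, allowing signed measures makes no difference.

**Lemma 2.4.** *If $H\le1/2$, then $S(T)=V(T)$ and $g_T=\mu_T*1_{[0,1]}$.*

*Proof.* The potential $\phi=R*\mu_T$ is continuous and vanishes at infinity. By (2),
$$(-\partial^2)^{H+1/2}\phi=\kappa\big(2\mu_T-\mu_T(\cdot+1)-\mu_T(\cdot-1)\big).\tag{4}$$
We claim that $\phi\le S(T)$ on $\mathbb R$. For $H=1/2$, (4) says that $\phi$ is convex on each component of the complement of $\operatorname{supp}\mu_T$, so the claim follows from Theorem 2.1.

Let $H<1/2$, and suppose that $\max\phi>S(T)$. Convolve $\phi$ with a smooth probability density supported in $(-\varepsilon,\varepsilon)$. Since $\phi=S(T)$ on $\operatorname{supp}\mu_T$, for small $\varepsilon$ the mollified function attains its maximum at distance greater than $\varepsilon$ from that support. At this point the mollified right side of (4) is nonpositive. The left side is positive, by the singular integral formula for a fractional Laplacian of order less than two. This contradiction proves the claim.

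Theorem 2.1 now gives $\phi=S(T)$ on all of $[0,T]$. Hence $I(\mu)=S(T)+I(\mu-\mu_T)\ge S(T)$ for every signed $\mu$ of mass one on $[0,T]$. ∎

The next proof shows why integers are different. A change of time that commutes with the unit shift can move $T$ and fix $0$ only if $T\notin\mathbb N$.

**Theorem 2.5.** *For every $H\in(0,1)$, the function $V$ is real analytic on $(0,\infty)\setminus\mathbb N$. For $H\le1/2$, so is $S$.*

*Proof.* Fix $T\notin\mathbb N$, and choose a smooth $1$-periodic function $\alpha$ with $\alpha(0)=0$ and $\alpha(T)=1$. For small real $\tau$, the diffeomorphism $x\mapsto x+\tau\alpha(x)$ commutes with the unit shift and maps $[0,T]$ onto $[0,T+\tau]$.

Let $\mu$ be a signed measure on $[0,T]$ and $g=\mu*1_{[0,1]}$, so that $g'=\mu-\mu(\cdot-1)$. By (2), the image of $\mu$ under this diffeomorphism has energy
$$\mathcal Q_\tau(g)=-\frac12\iint|x-y|^{2H}\Big(1+\tau\,\frac{\alpha(x)-\alpha(y)}{x-y}\Big)^{2H}g'(dx)\,g'(dy).$$

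For a smooth function $\Omega$, and for $g_1,g_2$ of bounded variation supported in $[0,T+1]$, we have
$$\Big|\iint|x-y|^{2H}\Omega(x,y)\,g_1'(dx)g_2'(dy)\Big|\le C\|\Omega\|_{C^6([-1,T+2]^2)}\|g_1\|_s\|g_2\|_s.\tag{5}$$
To see this, cut off $|x|^{2H}$ smoothly beyond $|x|=T+1$. The resulting kernel has Fourier transform $O((1+|\xi|)^{-1-2H})$, so it defines a bounded form on the inhomogeneous space $W^{-H-1/2,2}$. In that space, $g_i'$ has norm at most $C\|g_i\|_s$, and multiplication by $e^{ikx}$ has norm $O((1+|k|)^{3/2})$. Cutting off $\Omega$ and expanding it in a double Fourier series gives (5).

The divided difference of $\alpha$ is smooth. By (5), $\mathcal Q_\tau$ therefore extends to a norm convergent power series in $\tau$ of bounded forms on the elements of $\mathcal H^s$ supported in $[0,T+1]$. Its constant term is $\kappa\mathcal E$. By the density noted in the proof of Lemma 2.3, $V(T+\tau)=\min_{\mathcal C_T}\mathcal Q_\tau$. For small $\tau$ the minimizer is given by a Neumann series, so the minimum is analytic in $\tau$. The assertion about $S$ follows from Lemma 2.4. ∎

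### 2.2. The Minimizer Near an Endpoint

Fix $T>0$ and put $N=\lceil T\rceil$. Define $\lambda$, $\theta\in(0,1)$ and $p_\pm$ by
$$\lambda=\frac{1_{\{T\in\mathbb N\}}}{N+1},\qquad \cos\pi\theta=\lambda\cos\pi H,\qquad p_\pm=\sin\pi\theta\pm\lambda\sin\pi H.$$
Thus $\theta=H_n$ if $T=n$, and $\theta=1/2$ if $T\notin\mathbb N$. Since $p_+p_-=1-\lambda^2$, both $p_+$ and $p_-$ are positive.

The map $D_+$ turns reflection into a unitary involution $J$ of $L^2$. Explicitly, $D_+\check g=JD_+g$, where
$$\widehat{Jf}(\xi)=e^{i\pi s\operatorname{sgn}\xi}\hat f(-\xi),\qquad e^{i\pi s}=\sin\pi H+i\cos\pi H.$$
Put $M=1+\lambda J$. This operator is self-adjoint, and $M\ge1-\lambda>0$. If $f$ is supported in $[0,\infty)$, the formula for the Hilbert transform gives
$$Mf(x)=f(x)-\frac{\cos\pi\theta}{\pi}\int_0^\infty\frac{f(y)}{x+y}\,dy,\qquad x>0.\tag{6}$$
We also have, for real $\xi\ne0$,
$$(i\xi)^{-1/2\mp\theta}+\lambda e^{i\pi s\operatorname{sgn}\xi}(-i\xi)^{-1/2\mp\theta}=\mp p_\mp\,(-i\xi)^{-1/2\mp\theta}.\tag{7}$$
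For $\xi>0$ this follows from $e^{-i\pi(1/2\pm\theta)}=\mp\sin\pi\theta-i\cos\pi\theta$ and the definition of $\theta$. The case $\xi<0$ follows by conjugation.

Set
$$\ell=j_{1/2+\theta},\qquad U=j_s*\ell=j_{1+\theta-H}.$$

**Proposition 2.6.** *Let $H\in(0,1)$, $g=g_T$ and $r=\Lambda g-\Lambda g(\cdot+1)$. There is a constant $A=A_T\ne0$ such that, in a neighborhood of $0$,*
$$g=AU+G_1,\qquad r=-\frac{N+1}{N}\,p_-A\,\check j_{\theta+H}+r_1.\tag{8}$$
*Here $G_1,G_1'\in\mathcal H^s$ are supported in $[0,\infty)$, and $r_1,r_1'\in\mathcal H^{-s}$ are supported in $(-\infty,0]$.*

*Proof.* We write $\equiv$ when two distributions differ by one that is smooth in a neighborhood of $0$.

*Step 1: a local equation.* Let $\chi$ be an even smooth cutoff equal to one near $0$. Take its support in $(-1/2,1/2)$ and, if $T\notin\mathbb N$, in $\{|x|<\operatorname{dist}(T,\mathbb Z)\}$. Put $g^{(k)}=\chi\,g(\cdot+k)$ and $G=g^{(0)}$.

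The support and symmetry of $g$, together with $\Pi g=1$, give
$$G+1_{\{T\in\mathbb N\}}\check G+\sum_{k=1}^Ng^{(k)}=\chi .$$
By (F3), $\Lambda g^{(k)}\equiv\Lambda g(\cdot+k)$. By (3), the latter distributions agree near $0$ for $1\le k\le N$. Applying (F3) to $\Lambda^{-1}$ gives $g^{(1)}\equiv\dots\equiv g^{(N)}$. Therefore
$$g^{(k)}\equiv-\frac1N\big(G+1_{\{T\in\mathbb N\}}\check G\big)\quad(1\le k\le N),\qquad r\equiv\frac{N+1}N\,\Lambda(G+\lambda\check G).\tag{9}$$

Let $f=D_+G$. This is an $L^2$ function supported in $[0,\infty)$, and $\Lambda(G+\lambda\check G)=D_-Mf$. Since $r=0$ on $(0,T)$, we have $r\equiv1_{(-\infty,0)}r$. By (9), (F2) and (F3), $Mf$ agrees on some interval $(0,\eta)$ with a function that is smooth on $[0,\eta]$.

*Step 2: the Mellin transform.* The integral in (6) is smooth for $x>0$, so $f$ is smooth on $(0,\eta)$. Let $f_0$ be $f$ multiplied by a smooth cutoff that is supported in $(-\eta,\eta)$ and equals one near $0$. By (6), the restriction $w$ of $Mf_0$ to $(0,\infty)$ is smooth on $[0,\infty)$, and $w^{(k)}(x)=O(x^{-1-k})$ at infinity.

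Repeated integration by parts shows that $\tilde w(z)=\int_0^\infty w(x)x^{z-1}dx$ continues meromorphically to $\operatorname{Re}z<1$. It has at most simple poles at $0,-1,-2,\dots$, and it decreases rapidly in vertical strips as $|\operatorname{Im}z|\to\infty$.

On $L^2(0,\infty)$, the kernel $1/(x+y)$ has Mellin multiplier $\pi/\sin\pi z$ on the line $\operatorname{Re}z=1/2$. Thus (6) gives
$$\tilde f_0(z)=\frac{\tilde w(z)\sin\pi z}{\sin\pi z-\cos\pi\theta}.$$
The numerator is holomorphic for $\operatorname{Re}z<1$. The zeros of the denominator are simple and lie at $1/2\pm\theta+2\mathbb Z$.

Choose $\beta$ with $1/2<\beta<3/2-\theta$, and move the inversion contour to $\operatorname{Re}z=-\beta$. The only possible pole crossed is $1/2-\theta$. We obtain, for some real $A$,
$$f_0(x)-A\ell(x)=O(x^\beta),\qquad (f_0-A\ell)'(x)=O(x^{\beta-1}),\qquad x\downarrow0.$$
Hence $f=A\chi\ell+f_1$ near $0$, where $f_1,f_1'\in L^2(\mathbb R)$ are supported in $[0,\infty)$. By (F2), the first formula in (8) holds with $G_1=D_+^{-1}f_1$.

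*Step 3: the expansion of $r$.* As $|\xi|\to\infty$, the Fourier transform of $\chi j_a$ differs from $(i\xi)^{-a}$ by a rapidly decreasing function. Multiplying the upper-sign case of (7) by $(-i\xi)^s$ therefore gives
$$\Lambda(\chi U+\lambda\chi\check U)\equiv-p_-\check j_{\theta+H}.$$
By (9) and (F3),
$$r+\frac{N+1}Np_-A\,\check j_{\theta+H}\equiv\frac{N+1}N\Lambda(G_1+\lambda\check G_1).$$
The right side and its derivative belong to $\mathcal H^{-s}$, and the left side vanishes on $(0,T)$. Multiplying the left side by a cutoff with small support gives the required $r_1$.

*Step 4: $A\ne0$.* Suppose that $A=0$. Then $g'$ is locally in $\mathcal H^s$ near $0$. By (9), the same holds near $1,\dots,N$, and by symmetry it holds near every point of $(T+\mathbb Z)\cap[0,T+1]$.

Let $x_0$ be any other point of $(0,T+1)$. No integer translate of $x_0$ is an endpoint. The argument of Step 1 shows that the localizations of $g$ at the translates inside $(0,T+1)$ differ from one another by smooth functions and have a smooth sum. So $g$ is smooth near $x_0$.

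A partition of unity now gives $g'\in\mathcal H^s$. Since $g'$ is supported in $[0,T+1]$ and $\Pi g'=0$, we have $g'\in\mathcal C_T^0$. Differentiating (3) shows that $g'$ is also orthogonal to $\mathcal C_T^0$. Hence $g'=0$. As $g$ has compact support, $g=0$, which contradicts $\Pi g=1$. ∎

We can now read off the behavior of the optimal measure.

**Theorem 2.7.** *Let $H<1/2$. Put $\theta=H_n$ if $T=n\in\mathbb N$, and $\theta=1/2$ otherwise. Then $A_T>0$ and*
$$\mu_T([0,x])=\frac{A_T}{\Gamma(1+\theta-H)}\,x^{\theta-H}+O(x^{1-H}),\qquad x\downarrow0.$$

*Proof.* By Lemma 2.4, $g_T(x)=\mu_T([0,x])$ for almost every $x\in(0,1)$. The continuous version of $G_1$ satisfies
$$|G_1(x)|=|\langle 1_{(0,x)},G_1'\rangle|\le\|1_{(0,x)}\|_{-s}\|G_1'\|_s=Cx^{1-H}.$$
The expansion follows from (8) and right continuity. Since $\theta<1$, $A_T\ne0$ and $\mu_T\ge0$, we must have $A_T>0$. ∎

**Remark 2.8.** For $H<1/2$, the operator $G\mapsto-\Lambda(G+\lambda\check G)$ on $(0,\infty)$ has a probabilistic meaning. Run a symmetric $(1-2H)$-stable process. When it jumps below zero, reflect it with probability $\lambda$ and kill it otherwise. This is the ricocheted stable process, introduced in [3] for the $O(n)$ loop model on planar maps, and the operator above is its generator. The number $\pi^{-1}\arccos(\lambda\cos\pi H)$ appears in its Lamperti exponent [3, 8]. Our proofs do not use these results.

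### 2.3. Lengths Near a Multiple of the Lag

In this subsection $T=n\in\mathbb N$, so that $\lambda=1/(n+1)$, $\theta=H_n$ and $p_-/p_+=q_n$. Observe that
$$U=D_+^{-1}(1_{(0,1)}\ell)\ \text{ on }(-\infty,1),\qquad \check j_{\theta+H}=D_-(1_{(-1,0)}\check\ell)\ \text{ on }(-1,\infty).\tag{10}$$
In particular, $1_{(0,1)}U\in\mathcal H^s$ and $Y:=1_{(-1,0)}\check j_{\theta+H}\in\mathcal H^{-s}$.

Moving the endpoints inward ($d=1$) or outward ($d=-1$) will lead to the model problem
$$m(d)=\min\Big\{\mathcal E(\Phi)+\lambda\mathcal E(\Phi,\check\Phi)-2p_-\langle Y,\Phi\rangle:\ \Phi\in\mathcal H^s,\ \Phi=-U\text{ on }(-\infty,d)\Big\}.\tag{11}$$
We first solve it exactly.

**Lemma 2.9.** *We have*
$$m(1)=\frac{4^{-\theta}\pi}{\Gamma(\theta)\Gamma(1+\theta)},\qquad m(-1)=-q_n\,m(1).$$

*Proof.* Put $f=D_+\Phi$. Every admissible $\Phi$ is supported in $[-1,\infty)$. By (10) and (F2), the problem becomes
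$$m(d)=\min\Big\{\int fMf-2p_-\int_{-1}^0f\check\ell:\ f\in L^2,\ f=-\ell\text{ on }(-\infty,d)\Big\}.$$
Since $M$ is positive, an admissible $f$ is the minimizer if
$$\rho:=Mf-p_-\check\ell=0\quad\text{on }(d,\infty).\tag{12}$$

We construct such an $f$ from the modified Bessel functions $I_\nu$ and $K_\nu$, whose standard properties are in [13]. For $|\nu|<1$, let
$$E_\nu(z)=\Gamma(1+\nu)(z/2)^{-\nu}I_\nu(z).$$
This is an even entire function with $E_\nu(0)=1$ and $|E_\nu(z)|\le C(1+|z|)^{-\nu-1/2}e^{|\operatorname{Re}z|}$. By the Paley–Wiener–Schwartz theorem, it is the Laplace transform of an even distribution $\omega_\nu$ supported in $[-1,1]$. For $\nu>0$, Poisson's integral identifies $\omega_\nu$ as the probability density proportional to $(1-x^2)^{\nu-1/2}$.

Define
$$P=\omega_{-\theta}*j_{1/2+\theta},\qquad Q=\gamma\,\omega_\theta*j_{1/2-\theta},\qquad\gamma=4^{-\theta}\frac{\Gamma(1-\theta)}{\Gamma(1+\theta)}.$$
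Both are supported in $[-1,\infty)$. The Laplace transform of $P-Q$ is
$$2^{-\theta}\Gamma(1-\theta)z^{-1/2}\big(I_{-\theta}(z)-I_\theta(z)\big).$$
This is a multiple of $z^{-1/2}K_\theta(z)$, so it is $O(e^{-\operatorname{Re}z})$ for $\operatorname{Re}z\ge1$. It follows that
$$P=Q\quad\text{on }(-\infty,1).\tag{13}$$

The Fourier transforms of $P-\ell$ and $Q$ are, respectively,
$$\big(E_{-\theta}(i\xi)-1\big)(i\xi)^{-1/2-\theta}\qquad\text{and}\qquad\gamma E_\theta(i\xi)(i\xi)^{-1/2+\theta}.$$
Both are square integrable, by the bound on $E_\nu$ and because $E_{-\theta}(z)-1=O(z^2)$ at the origin. As $E_{\pm\theta}$ are even, (7) gives
$$M(P-\ell)=-p_-(\check P-\check\ell),\qquad MQ=p_+\check Q.$$

Take $f=P-\ell-cQ$, with $c=1$ if $d=1$ and $c=-p_-/p_+$ if $d=-1$. Then
$$f+\ell=P-cQ,\qquad\rho=-p_-\check P-cp_+\check Q.$$
For $d=1$, admissibility follows from (13), and (12) follows from the supports of $P$ and $Q$. For $d=-1$, admissibility follows from the supports, and (12) follows from (13). Thus $f$ is the minimizer in both cases.

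It remains to compute the value. By (13),
$$\int P\check\ell=\int Q\check\ell=(Q*\ell)(0)=\gamma\,(\omega_\theta*j_1)(0)=\frac\gamma2 .$$
Using $(f+\ell)\rho=0$ and $\ell\check\ell=0$, we find
$$m(d)=\int f(\rho-p_-\check\ell)=-\int\ell\rho-p_-\int(f+\ell)\check\ell=\frac\gamma2\big(p_-+cp_+-p_-(1-c)\big)=c\,\gamma\sin\pi\theta .$$
Euler's reflection formula gives the stated values. ∎

We are ready for the main result.

**Theorem 2.10.** *Let $H\in(0,1)$ and $n\in\mathbb N$, and let $H_n$ and $q_n$ be given by (1). As $\delta\downarrow0$,*
$$V(n-\delta)-V(n)\sim C_n\,\delta^{2H_n},\qquad V(n)-V(n+\delta)\sim q_nC_n\,\delta^{2H_n},$$
*where, with $A_n$ from Proposition 2.6,*
$$C_n=\frac{n+1}{n}\cdot\frac{2^{1-4H_n}\,\pi\,\kappa\,A_n^2}{\Gamma(H_n)\Gamma(1+H_n)}>0.$$
*If $H\le1/2$, the same statements hold for $S(T)=\sigma_*^2(0,T)$.*

*Proof.* Write $g=g_n$ and $A=A_n$, and fix $d=\pm1$. For small $\varepsilon>0$ and $k\in\mathbb Z$, put
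$$Z_k\varphi(x)=\varepsilon^H\varphi(k+\varepsilon x).$$
These maps are unitary on $\mathcal H^s$. By the Riemann–Lebesgue lemma, for fixed $\Phi,\Psi\in\mathcal H^s$,
$$\mathcal E(Z_k^{-1}\Phi,Z_l^{-1}\Psi)\to0\quad\text{as }\varepsilon\downarrow0,\qquad k\ne l.\tag{14}$$

*Step 1: rescaling.* The remainders in (8) satisfy
$$\|1_{(0,\varepsilon)}G_1\|_s=\big\|1_{(0,\varepsilon)}\big(G_1-G_1(\cdot-\varepsilon)\big)\big\|_s\le C\varepsilon,\qquad\|1_{(-\varepsilon,0)}r_1\|_{-s}\le C\varepsilon.\tag{15}$$
The first bound uses (F1) and $G_1'\in\mathcal H^s$, and the second is proved in the same way. Since $\theta<1$ and $Z_0U=\varepsilon^\theta U$, it follows that
$$U_\varepsilon:=A^{-1}\varepsilon^{-\theta}1_{(0,1)}Z_0g\longrightarrow1_{(0,1)}U\quad\text{in }\mathcal H^s.\tag{16}$$

By Lemma 2.3 and a translation, $V(n-2d\varepsilon)/\kappa$ is the minimum of $\mathcal E$ over elements supported in $[d\varepsilon,n+1-d\varepsilon]$ with periodization one. We may restrict to elements symmetric about $(n+1)/2$. Write them as $g+A\varepsilon^\theta\varphi$. Then $\varphi$ ranges over the set $\mathcal D_\varepsilon$ of symmetric elements of $\mathcal H^s$ that are supported in $[-\varepsilon,n+1+\varepsilon]$ and satisfy
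$$\Pi\varphi=0,\qquad Z_0\varphi=-U_\varepsilon\ \text{ on }(-\infty,d).$$

For such a $\varphi$, let $\psi=1_{(-\varepsilon,0)}\varphi$. Subtract from $\varphi$ both $\psi-\psi(\cdot-1)$ and its mirror image about $(n+1)/2$. What remains lies in $\mathcal C_n^0$, so it is orthogonal to $g$. By the symmetry of $g$, and then by (8) and (15),
$$\mathcal E(g,\varphi)=2\langle1_{(-\varepsilon,0)}r,\varphi\rangle=-\frac{2(n+1)}n\,p_-A\,\varepsilon^\theta\langle Y,Z_0\varphi\rangle+O(\varepsilon\|\varphi\|_s).$$
Consequently,
$$F(\varepsilon):=\frac{V(n-2d\varepsilon)-V(n)}{\kappa A^2\varepsilon^{2\theta}}=\min_{\varphi\in\mathcal D_\varepsilon}\Big\{\mathcal E(\varphi)-\frac{4(n+1)}np_-\langle Y,Z_0\varphi\rangle+O(\varepsilon^{1-\theta}\|\varphi\|_s)\Big\}.\tag{17}$$
We shall prove that $F(\varepsilon)\to\frac{2(n+1)}nm(d)$. The link with (11) is the identity
$$2\mathcal E(\Phi)+\frac1n\mathcal E(\Phi+\check\Phi)=\frac{2(n+1)}n\big(\mathcal E(\Phi)+\lambda\mathcal E(\Phi,\check\Phi)\big).\tag{18}$$

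*Step 2: the upper bound.* By (F1), the elements $\Phi=\zeta-1_{(-\infty,d)}U$ with $\zeta\in C_c^\infty(d,\infty)$ are dense in the admissible set of (11). Fix one of them, and put $\Phi_\varepsilon=\zeta-1_{(-\infty,d)}U_\varepsilon$. For small $\varepsilon$,
$$\varphi=Z_0^{-1}\Phi_\varepsilon+Z_{n+1}^{-1}\check\Phi_\varepsilon-\frac1n\sum_{k=1}^nZ_k^{-1}\big(\Phi_\varepsilon+\check\Phi_\varepsilon\big)$$
belongs to $\mathcal D_\varepsilon$. By (14) and (16), $\mathcal E(\varphi)$ tends to the left side of (18), and $\langle Y,Z_0\varphi\rangle\to\langle Y,\Phi\rangle$. Taking the infimum over $\Phi$ gives
$$\limsup_{\varepsilon\downarrow0}F(\varepsilon)\le\frac{2(n+1)}n\,m(d).$$

*Step 3: the lower bound.* Let $\varphi_\varepsilon$ be the minimizer in (17). By Step 2, $\|\varphi_\varepsilon\|_s$ stays bounded. Choose a sequence $\varepsilon\downarrow0$ along which $F(\varepsilon)$ tends to its lower limit and $Z_k\varphi_\varepsilon$ converges weakly to some $\Phi_k$ for each $0\le k\le n+1$.

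By (16), $\Phi_0$ is admissible in (11). By symmetry, $\Phi_{n+1}=\check\Phi_0$. Since $\Pi\varphi_\varepsilon=0$, the sum $\sum_{k=0}^{n+1}Z_k\varphi_\varepsilon$ vanishes on $|x|<1/(2\varepsilon)$. Hence
$$\sum_{k=1}^n\Phi_k=-(\Phi_0+\check\Phi_0).$$

Expand the inequality $\mathcal E\big(\varphi_\varepsilon-\sum_{k=0}^{n+1}Z_k^{-1}\Phi_k\big)\ge0$ and use (14). Together with the Cauchy–Schwarz inequality, this yields
$$\liminf\mathcal E(\varphi_\varepsilon)\ge\sum_{k=0}^{n+1}\mathcal E(\Phi_k)\ge2\mathcal E(\Phi_0)+\frac1n\mathcal E(\Phi_0+\check\Phi_0).$$
Moreover, $\langle Y,Z_0\varphi_\varepsilon\rangle\to\langle Y,\Phi_0\rangle$. By (17) and (18), $\liminf F(\varepsilon)\ge\frac{2(n+1)}nm(d)$.

Putting $\delta=2\varepsilon$ and applying Lemma 2.9 gives both asymptotics. The constant $C_n$ is positive because $A_n\ne0$. The assertion about $S$ follows from Lemma 2.4. ∎

### 2.4. Positively Correlated Increments

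For $H>1/2$ we have $2H_n>1$, so Theorem 2.10 gives $V'(n)=0$. The restriction to probability measures removes these flat points.

**Proposition 2.11.** *If $H>1/2$, then $S\in C^1(0,\infty)$ and $S'<0$. In particular, $V(n)<S(n)$ for every $n\in\mathbb N$.*

*Proof.* Put $a=2H-1\in(0,1)$. The function $R$ is $C^1$, and $R'(t)<0$ for $t>0$. For $t\ge1$ this follows from the strict concavity of $t^a$. For $t<1$ it follows from $(1+t)^a-(1-t)^a\le(2t)^a<2t^a$.

Let $\nu_T$ be $\mu_T$ rescaled to $[0,1]$. It is the unique probability measure minimizing $\iint R(T(x-y))\,\nu(dx)\nu(dy)$, so by compactness it is weakly continuous in $T$. Using $\nu_T$ as a competitor at $T'$, and $\nu_{T'}$ as a competitor at $T$, bounds the difference quotient of $S$ on both sides. Letting $T'\to T$ gives
$$S'(T)=\iint(x-y)R'(T(x-y))\,\nu_T(dx)\nu_T(dy).$$
This is continuous in $T$. It is negative unless $\nu_T$ is a point mass, which is excluded by $S(T)\le(1+R(T))/2<1$.

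Finally, $S-V$ is nonnegative and has the nonzero derivative $S'(n)$ at $n$. It therefore cannot vanish there. ∎

## 3. Brownian Increments and Fractional Gaussian Noise

We illustrate the results for three values of $H$.

**Example 3.1.** The Brownian case $H=1/2$ provides a check on the constants. Here $\mathcal E(g)=\int g^2$, so Lemma 2.3 can be solved pointwise: $g_T(x)$ is the reciprocal of the number of points of $x+\mathbb Z$ in $[0,T+1]$. Hence, for integers $n\ge0$,
$$S(n+\delta)=\frac{1-\delta}{n+1}+\frac{\delta}{n+2},\qquad0\le\delta\le1.$$
For $n\ge1$ we have $H_n=1/2$ and $A_n=1/(n+1)$. Theorem 2.10 gives $C_n=1/(n(n+1))$ and $q_n=n/(n+2)$, in agreement with the two slopes at $n$.

**Example 3.2.** Let $H=1/4$. At the lengths $h$ and $2h$, the singularities of $\sigma_*^2$ have orders and amplitude ratios
$$2H_1\approx0.770,\quad q_1=\frac{\sqrt7-1}{\sqrt7+1},\qquad\qquad 2H_2\approx0.849,\quad q_2=\frac{\sqrt{17}-1}{\sqrt{17}+1}.$$
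Consider the mass that the limit law of the location of a high minimum gives to $[a,a+x]$, as $x\downarrow0$. Its exponent in $x$ is about $0.135$ when $b-a=h$ and about $0.174$ when $b-a=2h$. It equals $1/4$ for every length that is not a multiple of $h$.

**Example 3.3.** Let $H=3/4$, the value plotted in [12]. The rate for high minima is $C^1$ in the length. The estimation variance $V$ has singularities of orders $2H_1\approx1.230$ and $2H_2\approx1.151$, with the same $q_1$ and $q_2$ as in Example 3.2. Thus, when the observation time is a multiple of the lag, extending it slightly brings no first order gain in estimating the mean.

## 4. Further Questions

The following problems remain open here.

**Question 4.1.** Is there a closed form for $A_n$, even when $n=1$?

**Question 4.2.** For $H>1/2$, at which lengths does $S$ fail to be analytic?

**Question 4.3.** Let the underlying Gaussian process have stationary increments and a variance function that is regularly varying at zero with index $2H$. Under what further conditions does Theorem 2.10 hold for its increment process, up to slowly varying factors?

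## References

[1] R. J. Adler, E. Moldavskaya and G. Samorodnitsky. On the existence of paths between points in high level excursion sets of Gaussian random fields. *Ann. Probab.* 42(3):1020–1053, 2014.

[2] H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

[3] T. Budd. The peeling process on random planar maps coupled to an O(n) loop model (with an appendix by L. Chen). arXiv:1809.02012.

[4] A. Chakrabarty and G. Samorodnitsky. Asymptotic behaviour of high Gaussian minima. *Stochastic Process. Appl.* 128(7):2297–2324, 2018.

[5] K. Dębicki, E. Hashorva and S. Novikov. Tail behaviour of infimum of Gaussian processes. arXiv:2611.11285.

[6] M. S. Ginovyan. Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.

[7] E. Hashorva and S. Novikov. High minima of Gaussian processes: overshoots and minimizer locations. arXiv:2607.20714.

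[8] A. E. Kyprianou, J. C. Pardo and M. Vidmar. Double hypergeometric Lévy processes and self-similarity. arXiv:1904.06143.

[9] J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I. Springer, 1972.

[10] V. Maz'ya, S. Nazarov and B. Plamenevskij. *Asymptotic Theory of Elliptic Boundary Value Problems in Singularly Perturbed Domains*. Birkhäuser, 2000.

[11] L. Pronzato and A. Zhigljavsky. Minimum-energy measures for singular kernels. *J. Comput. Appl. Math.* 382:113089, 2021.

[12] Z. Selk. Large deviations for high minima of Gaussian processes with nonnegatively correlated increments. arXiv:2103.04501.

[13] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

[14] Z. Wu, A. Chakrabarty and G. Samorodnitsky. High minima of non-smooth Gaussian processes. *Electron. Commun. Probab.* 24, Paper No. 53, 2019.
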